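# Hardness of Robust Regression Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the loss function affects the complexity of robust regression, which asks for a vector $x$ minimizing $\sum_i\ell((Ax-b)_i)$ after $k$ of the $n$ rows are ignored. For least squares, Price, Silwal, and Zhou reduced robust regression to sparse regression, and gave conditional lower bounds and approximation algorithms with exponent about $k/2$.

We show that least squares is an exception. On polynomially bounded instances it is in W[1], while *every* other symmetric convex loss is W[SAT]-hard. On general instances, robust regression is W[P]-complete for the Huber loss and for every rational $p\ge1$ other than $2$ in the $L_p$ family. For these losses, the best exponent in the running time equals that of general circuit satisfiability, so exhaustive search can be beaten for one problem if and only if it can be beaten for the other. In contrast, sparse regression stays in W[SAT] for the Huber loss and every integer $p$. Hence the reduction extends to none of these losses other than $L_2$, unless W[SAT] = W[P]. Our main tool is a seven-term gadget that turns any non-quadratic convex loss into a Boolean gate on unconstrained real variables.

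## 1 Introduction

A linear model can be protected from bad measurements in two ways. One can discard a few rows of the data, or one can replace the squared error with another loss, such as the $L_1$ or Huber loss. If the loss is convex, then the second step looks computationally harmless, since the fit to any fixed set of rows is still found in polynomial time. Either way, exhaustive search over the $k$ discarded rows solves about $n^k$ convex programs.

Price, Silwal, and Zhou [PSZ22] studied the worst-case complexity of this problem. Their NP-hardness result holds for a long list of losses at once, because its YES instances have optimum zero. Their other results on robust regression concern least squares:

- an $n^{k/2-o(1)}$ lower bound under the minimum-weight $k$-clique conjecture;
- an additive-error algorithm with exponent close to $k/2$ when the optimum is zero;
- a reduction showing that robust regression is no harder than sparse regression.

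We ask how far this picture extends to other losses when the optimum is positive.

### 1.1 Our Results

A *convex loss* is an even convex function $\ell:\mathbb R\to\mathbb R$ that is zero at $0$ and positive elsewhere. We write $\psi$ for the mean of its left and right derivatives. We assume that $\ell$ and $\psi$ can be evaluated at rational points to $B$ bits in time polynomial in $B$ and the input length. The loss is fixed, and implied constants may depend on it.

A convex loss has *growth exponent* $p$, for a rational $p\ge1$, if $\ell(t)=\kappa t^p+O(t^{p-\gamma})$ as $t\to\infty$ for some $\kappa,\gamma>0$. The $L_p$ loss $|t|^p$ has growth exponent $p$. The other convex losses in Table 1 of [PSZ22], namely Huber, Fair and $L_1$–$L_2$, have growth exponent $1$. We take their parameters to be rational.

**Problem 1.1 (Robust Regression).** Given $A\in\mathbb Q^{n\times d}$, $b\in\mathbb Q^n$, an integer $k\le n$, and rationals $\theta$ and $\varepsilon>0$, distinguish between:

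- **YES:** there are $x\in\mathbb R^d$ and a set $S$ of at most $k$ rows with $\sum_{i\notin S}\ell((Ax-b)_i)\le\theta$;
- **NO:** for all such $x$ and $S$, the sum is at least $\theta+\varepsilon$.

The instance is *bounded* if $d\le n$, all numerators and denominators have magnitude at most $n^2$, and in the YES case one can take $x\in[-1,1]^d$.

**Problem 1.2 (Sparse Regression).** This is the same problem with $S=\emptyset$ and with $x$ required to be $k$-sparse.

We write $|I|$ for the bit length of an instance and take $k$ as the parameter. Recall the hierarchy
$$\mathrm{W[1]}\subseteq\mathrm{W[2]}\subseteq\cdots\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}.$$
The first class captures $k$-clique. The last two capture the search for a weight-$k$ satisfying assignment of an arbitrary formula and of an arbitrary circuit. A promise problem is in one of these classes if it has a fixed-parameter reduction to a member of the class.

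Our first result is a dichotomy over all convex losses.

**Theorem 1.3.** *Let $\ell$ be a convex loss.*

1. *If $\ell$ is quadratic, then bounded robust regression is in W[1].*
2. *Otherwise, bounded robust regression is W[SAT]-hard. Moreover, for any fixed $k\ge3$ and $0<\delta<1$, an $O(n^{k-\delta})$-time algorithm for it decides the satisfiability of any formula $\Phi$ on $\nu$ variables in time $2^{(1-\delta/k)\nu}|\Phi|^{O(1)}$.*

Without the bound on the entries, we pin down the complexity for the usual losses. Let $\rho_\ell$ be the infimum of all $\rho\ge0$ such that robust regression can be solved in time $n^{\rho k}|I|^{O(1)}$. Let $\rho_{\rm SAT}$ be the infimum of all $\rho\ge 0$ such that the satisfiability of circuits $\Phi$ with $\nu$ inputs can be decided in time $2^{\rho\nu}|\Phi|^{O(1)}$. The algorithms may be deterministic in both definitions or randomized in both.

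**Theorem 1.4.** *Let $\ell$ be a convex loss with growth exponent $p\ne2$. Then robust regression is W[P]-complete, and*
$$\rho_\ell=\rho_{\rm SAT}.$$
*If $\rho_{\rm SAT}=1$, then for no fixed $k\ge3$ and $\delta>0$ can instances with $d\le n$ and $B$-bit numbers be solved in time $n^{k-\delta}B^{O(1)}$.*

Thus the assumption $\rho_{\rm SAT}=1$ is necessary as well as sufficient for exhaustive search to have the optimal exponent. A deterministic algorithm refuting it would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [Wil13].

For losses that grow linearly, the hardness of bounded instances persists when many more rows may be ignored.

**Theorem 1.5.** *Let $\ell$ be a convex loss with growth exponent $1$, and let $g(k)\ge k$ be computable. Part 2 of Theorem 1.3 holds even if NO instances have loss at least $\theta+\varepsilon$ after any $g(k)$ rows are ignored.*

Finally, we show that sparse regression does not become hard in the same way.

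**Theorem 1.6.** *Let $\ell$ be a convex loss consisting of finitely many polynomial pieces with rational coefficients and breakpoints. Then sparse regression is in W[SAT].*

**Corollary 1.7.** *Let $\ell$ be the Huber loss, or the $L_p$ loss for a positive integer $p\ne2$. Sparse regression has a fixed-parameter reduction to robust regression. There is none in the opposite direction unless W[SAT] = W[P].*

| Loss | Bounded robust | Robust | Sparse |
|---|---|---|---|
| Least squares | in W[1] | in W[SAT] | in W[SAT] |
| Huber; $L_p$ for integer $p\neq2$ | W[SAT]-hard | W[P]-complete | in W[SAT] |
| Fair; $L_1$–$L_2$; other rational $p>1$ | W[SAT]-hard | W[P]-complete | in W[P] |
| Any non-quadratic convex loss | W[SAT]-hard | W[SAT]-hard, in W[P] | in W[P] |

*Table 1: Complexity with parameter $k$.*

These are results about accurate solutions. The relative gap between YES and NO is inverse polynomial in Theorems 1.3 and 1.5, and it can be exponentially small in Theorem 1.4. We do not prove hardness of constant-factor approximation of the loss, or a new lower bound for least squares.

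### 1.2 Prior Works

**Robust regression.** Efficient algorithms are known under assumptions on the design, e.g., [BJK15]. In the worst case, the closest work is [PSZ22]. We borrow its device of ignoring one heavily weighted equation $z_i=0$ in each of $k$ blocks. Its fine-grained bound assumes the minimum-weight $k$-clique conjecture, which has since been refuted [AV26]. Refutations of the hyperclique hypothesis and of SETH have also been reported; see [CIMY26]. We know of no such algorithm for general circuits, and the equality in Theorem 1.4 is unconditional. Basing lower bounds on satisfiability for expressive classes of circuits was advocated in [AHVW16].

**Sparse regression.** Har-Peled, Indyk, and Mahabadi [HIM18] derived an $n^{k/2}$ lower bound from $k$-SUM. Gupte and Vaikuntanathan [GV21] derived the optimality of exhaustive search from weighted clique for least squares, and from SETH for other $L_p$ norms. Recent inapproximability results for sparse vectors include [BGLR25, LMW26]. These works do not separate robust regression from sparse regression.

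**Computing with convex programs.** Linear programs can evaluate circuits [DLR79], and deleting $k$ inequalities to make a linear program feasible is W[P]-complete [ADF95]. Those ideas can be adapted to the $L_1$ loss, and we adapt them in Section 4, together with a hashing idea of Marx [Mar13]. However, they need a convex penalty that is minimized at every correct evaluation of a gate. A strictly convex loss such as $L_4$ provides no nonconstant penalty of this kind.

Our gate sums a loss over sign patterns, as do the gadgets used for the closest vector problem in [BGS17, ABGS21]. There, integrality keeps the variables discrete and only the values of the gadget matter. Our gate variables are unconstrained reals, so we must also control its gradients.

## 2 Simulating Circuits by Regression

In this section, we show that regression with a non-quadratic loss can evaluate a circuit. Instead of asking each gate to be minimized at its correct evaluations, we let it have a nonzero gradient there. We arrange that the gradient on each wire depends only on that wire's value. Fixed weights can then cancel the gradients on all internal wires, whatever the input.

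### 2.1 A Gate from Any Non-Quadratic Loss

The function $\psi$ is odd, nondecreasing, and positive on $(0,\infty)$. Convexity gives
$$\ell(t')\ge\ell(t)+\psi(t)(t'-t)\qquad\text{for all }t,t'.\tag{1}$$

**Lemma 2.1.** *If $\ell$ is not quadratic, then there are rationals $\alpha,\beta,\zeta$ such that*
$$\mu:=-\zeta\,\big[\psi(\beta+\zeta+2\alpha)+\psi(\beta+\zeta-2\alpha)-2\psi(\beta-\zeta)\big]>0.$$

*Proof.* Suppose that $\psi(\beta+t)+\psi(\beta-t)=2\psi(\beta)$ whenever $\psi$ is continuous at all three points. Since $\psi$ has only countably many discontinuities, integrating over $t\in[0,1]$ gives $2\psi(\beta)=\ell(\beta+1)-\ell(\beta-1)$ at every continuity point $\beta$. A monotone function that agrees with a continuous function on a dense set is continuous. Hence the midpoint identity holds everywhere and $\psi$ is affine, which makes $\ell$ quadratic.

So there is a point $(\alpha,\beta,0)$ at which the bracket is continuous and nonzero. The bracket keeps its sign in a neighborhood of this point. Choose a rational point in the neighborhood whose coordinate $\zeta$ has the opposite sign. ∎

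We encode true as $+1$ and false as $-1$. Call $(a_1,a_2,y)\in\{\pm1\}^3$ *correct* if $y=a_1\wedge a_2$.

**Lemma 2.2.** *Let $\ell$ be non-quadratic. There are constants $G_0\ge0$ and $c\ge1$, and a function $G:\mathbb R^3\to\mathbb R$ that is a positive combination of seven terms of the form $\ell(\text{rational affine form})$, with the following property. For every correct $(a_1,a_2,y)$, we have $G(a_1,a_2,y)=G_0$, and for all real $a_1',a_2',y'$,*
$$G(a_1',a_2',y')\ge G_0+c\,a_1(a_1'-a_1)+c\,a_2(a_2'-a_2)-y(y'-y).\tag{2}$$

*Proof.* Let $\chi=2y+1-a_1-a_2$. This affine form equals $a_1a_2$ at each correct point. For signs $\sigma,\tau\in\{\pm1\}$, define
$$r_{\sigma\tau}=\beta+\alpha(\sigma a_1+\tau a_2)+\zeta\sigma\tau\chi,\qquad m_{\sigma\tau}=\tfrac12(\sigma a_1+\tau a_2+\sigma\tau\chi-1).$$
Note that $m_{++}=y$ identically. Set
$$G=\frac1\mu\sum_{\sigma,\tau}\ell(r_{\sigma\tau})+\frac1{\psi(1)}\sum_{(\sigma,\tau)\ne(+,+)}\ell(m_{\sigma\tau}).$$

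Fix a correct point. As $(\sigma,\tau)$ ranges over the four sign patterns, so does $(\sigma a_1,\tau a_2)$. The values of the $r_{\sigma\tau}$ are therefore $\beta+\zeta+2\alpha$, $\beta+\zeta-2\alpha$, and twice $\beta-\zeta$. Also, $m_{\sigma\tau}=(\sigma a_1)\wedge(\tau a_2)\in\{\pm1\}$. Hence $G$ takes the same value $G_0$ at all correct points.

For an affine form $f$, write $f$ for its value at the correct point and $f'$ for its value at $(a_1',a_2',y')$. Put $e_f=f\cdot(f'-f)$. Since $a_1^2=a_2^2=\chi^2=1$,
$$r'_{\sigma\tau}-r_{\sigma\tau}=\alpha(\sigma a_1)e_{a_1}+\alpha(\tau a_2)e_{a_2}+\zeta(\sigma a_1)(\tau a_2)e_\chi.$$
Applying (1) and summing over the signs gives
$$\sum_{\sigma,\tau}\big(\ell(r'_{\sigma\tau})-\ell(r_{\sigma\tau})\big)\ge\xi(e_{a_1}+e_{a_2})-\mu e_\chi,$$
where $\xi=\alpha[\psi(\beta+\zeta+2\alpha)-\psi(\beta+\zeta-2\alpha)]\ge0$.

For $m=m_{\sigma\tau}$, inequality (1) gives $\ell(m')-\ell(m)\ge\psi(1)e_m$. The functions $1,\sigma,\tau,\sigma\tau$ are orthogonal, so
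$$\sum_{\sigma,\tau}e_{m_{\sigma\tau}}=e_{a_1}+e_{a_2}+e_\chi.$$
Omitting the term $e_{m_{++}}=e_y$ and combining the two estimates, we obtain
$$G(a_1',a_2',y')-G_0\ge(1+\xi/\mu)(e_{a_1}+e_{a_2})-e_y.$$
This is (2) with $c=1+\xi/\mu$. ∎

**Remark 2.3.** No convex quadratic has this property. The four correct points are affinely independent, so the gradients $(ca_1,ca_2,-y)$ would force the Hessian to be $\mathrm{diag}(c,c,-1)$.

### 2.2 From Gates to Circuits

Our circuits consist of AND gates of fan-in two, and any wire, including the output, may be negated. We assume that every gate has a path to the output. A circuit of depth $D\ge1$ then has at most $2^D$ gates. A *row* is a rational affine form $r$, and it contributes $\ell(r)$ to the loss.

If $\ell$ has growth exponent $p$, then there is a constant $C$ such that
$$\big|\ell(t)-\kappa|t|^p\big|\le\eta\kappa|t|^p+\eta^{-C}\qquad\text{for all }t\in\mathbb R,\ 0<\eta\le\tfrac12.\tag{3}$$
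Indeed, the first term suffices when $|t|$ exceeds a constant multiple of $\eta^{-1/\gamma}$, and the second suffices otherwise.

**Lemma 2.4.** *Let $\ell$ be non-quadratic, and let $\Phi$ be a circuit with $\nu$ inputs, $s$ gates and depth $D$. One can construct positive integers $\theta,K$ and rows in variables $(u,y)\in\mathbb R^\nu\times\mathbb R^s$ whose total loss $L$ satisfies the following for every $u\in\{\pm1\}^\nu$.*

- *(Completeness) If $\Phi(u)$ is true, then $L(u,y)\le\theta$ for some $y\in\{\pm1\}^s$.*
- *(Soundness) If $\Phi(u)$ is false and $\|u'-u\|_\infty\le1/K$, then $L(u',y')\ge\theta+1$ for all $y'\in\mathbb R^s$.*

*The number of rows, $\theta$, $K$, and all numerators and denominators are $2^{O(D)}$. If $\ell$ has growth exponent $p\ne2$, then $7s+1$ rows suffice. The construction takes time $|\Phi|^{O(1)}$ per row.*

*Proof.* We first build an objective with real weights, and then remove the weights.

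**The weighted objective.** Give each node $v$, whether input or gate, a variable $x_v$. Let $o=\pm x_{\rm out}$ be the output wire. Working backward from the output, define
$$W_v=\mathbf 1[v={\rm out}]+c\sum_{\text{wires }v\to w}W_w.$$
Every gate has $W_v\ge1$. At most $2^j$ paths of length $j$ end at the output, so $\overline W:=\sum_vW_v\le(2c)^{D+1}$. If gate $v$ reads the wires $\pm x_{v_1}$ and $\pm x_{v_2}$, put
$$F(x)=\sum_{\text{gates }v}W_v\,G(\pm x_{v_1},\pm x_{v_2},x_v)+\frac{\ell(o-1)}{\psi(2)}.$$
Let $\Theta=G_0\sum_{\text{gates }v}W_v$ and $\Delta=\ell(2)/\psi(2)>0$.

Let $x$ be the correct evaluation of $\Phi$ on $u$. If $\Phi(u)$ is true, then $F(x)=\Theta$.

Suppose that $\Phi(u)$ is false, so that $o=-1$. For an arbitrary real vector $x'$, let $e_v=x_v(x_v'-x_v)$. Negating a wire does not change this quantity. By (1), the last term of $F(x')$ is at least $\Delta+e_{\rm out}$. By (2),
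$$F(x')\ge\Theta+\Delta+e_{\rm out}+\sum_{\text{gates }v}W_v(ce_{v_1}+ce_{v_2}-e_v)=\Theta+\Delta+\sum_{\text{inputs }v}W_ve_v.$$
The equality holds because the definition of $W_v$ cancels the coefficient of $e_v$ at every gate. Choose an integer $K\ge2\overline W/\Delta$ of size $2^{O(D)}$. Then $F(x')\ge\Theta+\Delta/2$ whenever the inputs of $x'$ are within $1/K$ of $u$.

**Removing the weights.** Let $\eta=\Delta/(10(\Theta+\Delta+1))$, so that $1/\eta=2^{O(D)}$. It suffices to find rows and a scale $R$, with $20/\Delta\le R\le2^{O(D)}$, such that
$$|L/R-F|\le\eta(F+1)\quad\text{everywhere}.\tag{4}$$
Indeed, (4) gives $L\le R(\Theta+0.1\Delta)$ in the completeness case and $L\ge R(\Theta+0.4\Delta)$ in the soundness case. These bounds differ by at least $6$. Approximating the constants to $O(D)$ bits therefore yields an integer $\theta$ with $[\theta,\theta+1]$ between them.

Write $F=\sum_{i=1}^{7s+1}w_i\ell(r_i)$. Each $w_i$ is at least a positive constant and at most $2^{O(D)}$. For a general loss, include $n_i$ copies of the row $r_i$, where $|n_i-Rw_i|\le1$. Then (4) holds once $R\ge1/(\eta\min_iw_i)$, and there are $2^{O(D)}$ rows.

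If $\ell$ has growth exponent $p\ne2$, build $F$ and its constants for the non-quadratic loss $|t|^p$ instead, so that $F=\sum_iw_i|r_i|^p$. Include the single row $\Lambda_ir_i$, where $\Lambda_i$ is an integer within $1$ of $(Rw_i/\kappa)^{1/p}$. The constant $\kappa$ can be approximated efficiently by $\ell(t)/t^p$ for large $t$. If $R$ is at least a large enough power of $1/\eta$, then $\kappa\Lambda_i^p=(1\pm\eta/3)Rw_i$. Applying (3) with $\eta/3$ gives
$$|L-RF|\le\eta RF+(7s+1)(3/\eta)^C.$$
So (4) holds for a large enough $R=2^{O(D)}$. ∎

## 3 Fine-Grained and Parameterized Hardness

In this section, we let the ignored rows choose the input of the circuit. We use the following standard description of the two classes.

**Fact 3.1** ([ADF95, FG06]). *Consider deciding the satisfiability of $\Phi$, with parameter $k$, when $\Phi$ has $kh$ inputs and $2^h\le|\Phi|$. This problem is W[P]-complete for circuits and W[SAT]-complete for formulas.*

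One direction writes the positions of the $k$ true variables in binary. The other introduces one variable for each value of each block of $h$ bits.

**Theorem 3.2.** *Let $\ell$ be non-quadratic, and let $\Phi$ be a circuit with $kh$ inputs, $s$ gates and depth $D$. One can construct an instance of robust regression with parameter $k$ that is a YES instance if $\Phi$ is satisfiable and a NO instance otherwise.*

1. *The instance can be taken bounded, with $n=k2^h+2^{O(D)}$.*
2. *If $\ell$ has growth exponent $p\neq2$, it can instead be taken with $d\le n=k2^h+7s+1$ and numbers of $O(h+D)$ bits.*

*In both cases, the construction takes time $n^2|\Phi|^{O(1)}$.*

*Proof.* Take the rows and the integers $\theta,K$ from Lemma 2.4, and set $\varepsilon=1$ and $M=2^h$. Split the inputs into $k$ blocks of $h$ bits. For each block $j$ and each string $w\in\{\pm1\}^h$, introduce a variable $z_{j,w}$. Impose $\sum_wz_{j,w}=1$ by eliminating one variable per block. In the circuit rows, replace the $j$th block of inputs by
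$$u_j'=\sum_wz_{j,w}\,w.$$
Let $T=\max\{1,(\theta+1)/\ell(1)\}$, and choose an integer $\Gamma\ge2MKT$ of size $M\cdot2^{O(D)}$. Add the $kM$ *selector rows* $\Gamma z_{j,w}$.

Suppose that $u=(u_1,\dots,u_k)$ satisfies $\Phi$. Set $z_{j,u_j}=1$ for each $j$, set the other $z_{j,w}$ to zero, and ignore the $k$ nonzero selector rows. By Lemma 2.4, the loss is at most $\theta$ at a point whose coordinates lie in $[-1,1]$.

Conversely, suppose that the loss is less than $\theta+1$ after at most $k$ rows are ignored. Convexity gives $\ell(t)\ge\ell(1)|t|$ for $|t|\ge1$. Hence every selector row that is kept satisfies
$$|z_{j,w}|\le T/\Gamma\le1/(2MK).$$
The variables of a block sum to $1$, so every block contains an ignored row. There are $k$ blocks, so block $j$ contains exactly one ignored row, say the one indexed by $u_j$, and no circuit row is ignored. Moreover,
$$\|u_j'-u_j\|_\infty=\Big\|\sum_{w\ne u_j}z_{j,w}(w-u_j)\Big\|_\infty\le\frac1K.$$
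By the soundness in Lemma 2.4, $(u_1,\dots,u_k)$ satisfies $\Phi$.

There are $d=k(M-1)+s\le n$ variables, and every numerator and denominator is at most $M\cdot2^{O(D)}$. This proves part 2. For part 1, append $2^{O(D)}$ zero rows so that this bound is at most $n^2$. ∎

*Proof of Theorem 1.3, part 2.* A formula $\Phi$ can be converted in polynomial time to a circuit of depth $O(\log|\Phi|)$ [Spi71]. Part 1 of Theorem 3.2 then produces a bounded instance with $n=k2^h+|\Phi|^{O(1)}$. With Fact 3.1, this proves W[SAT]-hardness.

For a formula on $\nu$ variables and a fixed $k$, add dummy variables and take $h=\lceil\nu/k\rceil$. Then $n\le2^{\nu/k}|\Phi|^{O(1)}$. Since $k-\delta\ge2$, constructing and solving the instance takes time $2^{(1-\delta/k)\nu}|\Phi|^{O(1)}$. ∎

*Proof of the lower bounds in Theorem 1.4.* Part 2 of Theorem 3.2 and Fact 3.1 give W[P]-hardness.

For a circuit with $\nu$ inputs and a fixed $k$, the instance has $n\le2^{\nu/k}|\Phi|^{O(1)}$ and $B=|\Phi|^{O(1)}$. An algorithm with running time $n^{k-\delta}B^{O(1)}$, where we may assume $\delta<1$, would therefore give $\rho_{\rm SAT}\le1-\delta/k$.

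Similarly, suppose that robust regression can be solved in time $n^{\rho k}|I|^C$ with $C\ge1$. Since $|I|\le n^2|\Phi|^{O(1)}$, we get $\rho_{\rm SAT}\le\rho+2C/k$ for every fixed $k$. Letting $k$ grow shows that $\rho_{\rm SAT}\le\rho_\ell$. ∎

## 4 Bicriteria Hardness

In this section, we prove Theorem 1.5. The reduction above fails if even one extra row may be ignored, since a block can then mix two strings. For the $L_1$ loss, we can instead simulate a monotone formula and use hashing to separate the strings, following [Mar13].

*Proof of Theorem 1.5.* Let $\Phi$ be a formula on $k$ blocks of $h$ bits, with its negations pushed to the leaves. Let $t=g(k)$. We again use real variables $z_{j,w}$, now with no constraint on their sums.

**A monotone formula.** Let $J\subseteq[h]$ have size $\min\{t,h\}$, and let $\pi=(\pi_1,\dots,\pi_k)$ with each $\pi_j\in\{\pm1\}^J$. Obtain $\Phi_{J,\pi}$ from $\Phi$ by replacing each literal "bit $i$ of block $j$ equals $\sigma$" with a leaf labeled by the set
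$$\{(j,w):w_J=\pi_j,\ w_i=\sigma\}.$$
Given a set $S$ of pairs $(j,w)$, call a leaf true if its label meets $S$. Let
$$\Psi=\bigwedge_J\bigvee_\pi\Phi_{J,\pi},$$
written as a binary tree with $m\le h^t2^{tk}|\Phi|$ leaves.

If $u$ satisfies $\Phi$, then $S=\{(j,u_j):j\in[k]\}$ satisfies $\Psi$.

If $\Phi$ is unsatisfiable, then no set $S$ of size at most $t$ satisfies $\Psi$. To see this, note that some $J$ distinguishes all the distinct strings appearing in $S$: insert the strings one at a time, adding at most one coordinate for each. For this $J$ and any $\pi$, each block has at most one string in $S$ that matches $\pi_j$. The true leaves of $\Phi_{J,\pi}$ thus correspond to literals that hold under a single assignment. By monotonicity, $\Phi_{J,\pi}$ is false.

**The $L_1$ instance.** For a leaf $v$, let $y_v$ be the sum of the $z_{j,w}$ over its label. For an internal node $v$, let $y_v$ be a new variable. Define the following $q\le2m$ *slacks*:

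- $y_{v_1}-y_v$ and $y_{v_2}-y_v$, for each AND node $v$ with children $v_1,v_2$;
- $y_{v_1}+y_{v_2}-y_v$, for each OR node $v$ with children $v_1,v_2$;
- $y_{\rm root}-1$.

Let $R=t(q+2)$. For each slack $e$, include $R$ copies of the row $e$ and $R$ copies of the row $1-e$. For each pair $(j,w)$, include one selector row $2Rm\,z_{j,w}$.

If $u$ satisfies $\Phi$, let $z$ be the indicator vector of $\{(j,u_j)\}$, ignore those $k$ selector rows, and give each node its truth value in $\{0,1\}$. Every slack is $0$ or $1$, so the loss is $Rq$.

Now suppose that $\Phi$ is unsatisfiable and that at most $t$ rows are ignored. Let $S$ index the ignored selector rows, and put
$$V=\sum_e\max\{-e,0\},\qquad Z=\sum_{(j,w)\notin S}|z_{j,w}|.$$
A false leaf has $y_v\le Z$. A false AND node has a false child, and a false OR node has two. By induction, the value of a false node is at most the sum of the negative parts of the slacks in its subtree, plus $Z$ times the number of leaves in that subtree. The root is false, so its final slack gives $1\le V+mZ$.

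At least $R-t$ copies of each pair of rows $e,1-e$ survive, and $|e|+|1-e|\ge1+2\max\{-e,0\}$. The loss is therefore at least
$$(R-t)(q+2V)+2RmZ\ge(R-t)(q+2)=R(q+1).$$

**Other losses.** The instance has $n_0=k2^h+O(tm^2)$ rows. For a loss with growth exponent $1$, let $\eta=1/(10(q+1))$. Multiply every row by an integer $\Lambda\le2^h(tm)^{O(1)}$ with $\kappa\Lambda\ge10n_0\eta^{-C}$. By (3), the loss is at most $\kappa\Lambda R(q+0.2)$ in the first case and at least $\kappa\Lambda R(q+0.8)$ in the second. Choose an integer $\theta$ with $[\theta,\theta+1]$ between these values, and set $\varepsilon=1$.

After appending zero rows, the instance is bounded and has $n=k2^h+(tm)^{O(1)}$. Since $h^t\le t!\,e^h$, this is a fixed-parameter reduction from the formula problem in Fact 3.1. For fixed $k$ and $h=\lceil\nu/k\rceil$, we have $n\le2^{\nu/k}|\Phi|^{O(1)}$, and the running-time statement follows as in Section 3. ∎

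## 5 Upper Bounds

In this section, we prove the membership results and complete Theorems 1.3 and 1.4.

We will use the fact that, for any choice of rows and columns, the loss has a minimizer in a box $[-2^H,2^H]^d$ with $H=|I|^{O(1)}$. Indeed, we may restrict to linearly independent columns. Comparing with $x=0$ and using $\ell(t)\ge\ell(1)|t|$ for $|t|\ge1$ bounds the residuals by $2^{|I|^{O(1)}}$. Cramer's rule then bounds $x$.

*Proof of the upper bounds in Theorem 1.4.* Once the ignored rows are fixed, the ellipsoid method approximates the minimum over this box to within $\varepsilon/3$ in polynomial time [GLS88]. A $k$-tuple of rows can be encoded in $\lceil k\log_2n\rceil$ bits. We can thus construct a circuit of size $|I|^{O(1)}$, with that many inputs, which is satisfiable in the YES case and unsatisfiable in the NO case. This proves membership in W[P] and $\rho_\ell\le\rho_{\rm SAT}$. ∎

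This argument applies to every convex loss. Guessing columns instead of rows also puts sparse regression in W[P].

### 5.1 Least Squares

Let $P$ be the orthogonal projection onto the orthogonal complement of the column span of $A$. The reduction of [PSZ22] amounts to the identity
$$\min_x\sum_{i\notin S}(Ax-b)_i^2=\min_{\operatorname{supp}(w)\subseteq S}\|P(b+w)\|_2^2.\tag{5}$$
We combine it with a machine characterization of W[1].

**Theorem 5.1** ([CFG05]). *A parameterized problem is in W[1] if, for some computable $f$, it is decided by a nondeterministic RAM whose running time, addresses and register contents are at most $f(k)|I|^{O(1)}$, and whose guesses all occur in its last $f(k)$ steps.*

*Proof of Theorem 1.3, part 1.* The leading coefficient of $\ell$ only rescales the thresholds, so take $\ell(t)=t^2$. In the YES case, let $w$ agree with $Ax-b$ on $S$ and vanish elsewhere. Boundedness gives $\|w\|_\infty\le2n^3$, and
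$$Q(w):=\|P(b+w)\|_2^2=b^\top Pb+2\sum_iw_i(Pb)_i+\sum_{i,j}w_iw_jP_{ij}\le\theta.$$
In the NO case, (5) gives $Q(w)\ge\theta+\varepsilon$ for every $k$-sparse $w$.

The coefficients of $Q$ are polynomially bounded, and $\varepsilon=\Omega(n^{-2})$. For $\|w\|_\infty\le2n^3$, rounding both $w$ and the coefficients to multiples of $n^{-C}$ therefore changes $Q(w)$ by less than $\varepsilon/3$, provided the constant $C$ is large enough.

The machine first computes the rounded coefficients and a multiplication table for polynomially bounded integers. It then guesses the $k$ positions and rounded values of $w$, and compares the rounded value of $Q$ with $\theta+\varepsilon/2$ in $O(k^2)$ steps. Theorem 5.1 applies. ∎

### 5.2 Sparse Regression

Once the discrete choice has been made, sparse regression has only $k$ real variables left, while robust regression still has $d$. The next proof turns this difference into a shallow verifier.

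*Proof of Theorem 1.6.* We may assume that $k\le d$. Fix a support of size $k$, and consider the box $[-2^H,2^H]^k$. Cut it along the $O(n)$ hyperplanes on which some residual equals a breakpoint of $\ell$. On each resulting closed polytope, every residual stays within one closed piece of $\ell$.

By Carathéodory's theorem, a minimizer lies in the convex hull of vertices $v_0,\dots,v_k$ of one such polytope. Each vertex is determined by $k$ hyperplanes, possibly including facets of the box. Our certificate lists the support and these hyperplanes, and so has $O(k^2\log|I|)$ bits. The verifier proceeds as follows.

1. Compute $v_0,\dots,v_k$ by Cramer's rule, expanding each determinant into $k!$ products. Reject if a system is singular.
2. Compute $r_{ij}=(Av_j-b)_i$. For each row $i$, find a closed piece of $\ell$ that contains $r_{i0},\dots,r_{ik}$, and reject if there is none. Let $\ell_i$ be the polynomial on that piece.
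3. Compute the coefficients of
$$Q(\lambda_0,\dots,\lambda_k)=\sum_i\ell_i\Big(\sum_j\lambda_jr_{ij}\Big).$$
4. Accept if $Q(\lambda)\le\theta$ for some $\lambda\ge0$ with $\sum_j\lambda_j=1$.

If step 2 succeeds, then $Q(\lambda)$ is the true loss at $\sum_j\lambda_jv_j$ throughout the simplex. Hence some certificate is accepted exactly when the optimum is at most $\theta$.

The polynomial $Q$ has constant degree and $k+1$ variables. By quantifier elimination over the reals [Tar51], step 4 is equivalent to a Boolean combination of polynomial inequalities in $\theta$ and the coefficients of $Q$. This combination can be computed from $k$ alone.

Represent rationals as unreduced fractions. The verifier then consists of a number of rounds that does not depend on $k$. Each round performs table lookups, comparisons, iterated sums or iterated products, on integers of total length $f(k)|I|^{O(1)}$ for a computable $f$. All of these operations have logarithmic-depth circuits that can be constructed in polynomial time; for iterated products, see [BCH86]. The verifier thus has depth $O(\log(f(k)|I|))$, and it unfolds into a formula of size $(f(k)|I|)^{O(1)}$ in the bits of the certificate. Fact 3.1 places the problem in W[SAT]. ∎

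*Proof of Corollary 1.7.* Sparse regression is in W[SAT] by Theorem 1.6, and robust regression is W[P]-hard by Theorem 1.4. This gives a reduction from sparse to robust regression. A reduction in the other direction would put W[P] inside W[SAT]. ∎

**Remark 5.2.** By (5) and Theorem 1.6, least-squares robust regression is in W[SAT] even when the entries are unbounded. So unless W[SAT] = W[P], robust $L_p$ regression for rational $p\ge1$ is W[P]-complete exactly when $p\ne2$.
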